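# Classification under Zero-Mean Concept Drift: A Sharp Entropy Threshold for Tracking Statistical Characteristics

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for classification under concept drift often model the evolution of selected expectations and leave the rest of the distribution unspecified. The simplest such model says that these expectations change by zero-mean noise of unknown size. This paper determines, in terms of metric entropy, how rich a family of classification rules this model can support. We assume that one instance-label pair arrives per step, that the drift does not react to the samples, and that the error probability of every rule in the family is a martingale. Then a bound $f(\alpha)$ on the uniform $L_1$ entropy guarantees vanishing average excess error, uniformly over the families that satisfy it, if and only if $\liminf_{\alpha\to0}\alpha f(\alpha)=0$. Below this threshold, an explicit method succeeds using mixtures of rules from the family. At the threshold, every horizon admits a family of randomized rules with entropy $O(1/\alpha)$ that contains an almost perfect rule, while no method does appreciably better than random guessing. In addition, the threshold disappears if the whole distribution is a martingale: any finite entropy bound then suffices.

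## 1. Introduction

In many applications of supervised classification, the distribution of instance-label pairs changes while the data are collected, and only one pair is observed from each distribution. Álvarez et al. (2022) address such concept drift by tracking a vector of statistical characteristics, namely the expectations of a feature mapping. Each characteristic follows its own dynamical model driven by zero-mean noise, and the rest of the distribution is left unspecified. Their guarantees depend on the largest tracking error among the characteristics. Álvarez et al. (2025) develop this approach for distributions that follow a random walk with zero-mean increments.

Conventional guarantees under drift require the changes to be small, usually in total variation or in discrepancy (Bartlett, 1992; Long, 1999; Mohri & Muñoz Medina, 2012; Mazzetto & Upfal, 2023; Brock & Nagler, 2026). Guarantees for general processes use sequential complexities, which are already unbounded for thresholds on a line (Kuznetsov & Mohri, 2015; Dawid & Tewari, 2020). Other results restrict the set of distributions that can occur (Wu et al., 2023; Blanchard & Kpotufe, 2025; Blanchard et al., 2026).

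A zero-mean model provides none of these conditions. Each fixed characteristic changes little most of the time, but in a rich family some characteristic can jump at every step. The largest tracking error then stays large, and the rules that look best on the data can be exactly those that have just deteriorated. It is therefore unclear whether a model for the characteristics alone is enough for learning.

This paper shows that the answer changes at metric entropy of order $1/\alpha$. In detail, we prove the following for drift that does not react to the samples.

- We give a method that needs only zero-mean changes of the error probabilities. Its average excess error can be made arbitrarily small if the entropy at scale $\alpha$ is $o(1/\alpha)$ along some sequence of scales. It also tolerates a small predictable trend (Theorem 1).
- We construct families with entropy $O(1/\alpha)$ for which learning is impossible, although all error probabilities are exact martingales (Theorem 2).
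- We deduce a necessary and sufficient condition for an entropy bound to guarantee learning (Theorem 3).
- We show that the obstruction comes from modeling only the characteristics. If the whole distribution has zero-mean changes, every finite entropy bound guarantees learning (Theorem 4).

Section 2 defines the setting, and Section 3 presents the method and its guarantees. Section 4 establishes the threshold, and Section 5 treats drift of the whole distribution. The longer proofs are in the appendices.

**Notations:** $a\wedge b=\min\{a,b\}$ and $(a)_+=\max\{a,0\}$; $\mathbb Z_m$ is the cyclic group of order $m$; and $C$ denotes a universal constant that may change between appearances.

## 2. Preliminaries

This section states the learning problem, the two drift models, and the complexity measures used.

### 2.1. Problem formulation

The sets of instances $\mathcal X$ and labels $\mathcal Y$ are finite. A rule $h$ assigns label $y$ to instance $x$ with probability $h(y|x)$, and its loss on $z=(x,y)$ is $\ell(h,z)=1-h(y|x)$. We fix a finite family $\mathcal H$ of rules and an arbitrary order on it. None of our bounds depends on the sizes of $\mathcal X$, $\mathcal Y$, or $\mathcal H$.

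A *drift* is a random sequence $p_1,p_2,\dots$ of distributions on $\mathcal X\times\mathcal Y$. Given the entire sequence, the pairs $z_t\sim p_t$ are independent. Thus the drift does not react to the samples. The error probability, or risk, of $h$ at time $t$ is $R_t(h)=\mathbb E_{z\sim p_t}\ell(h,z)$, and $R_t^*=\min_{h\in\mathcal H}R_t(h)$. A learning method obtains a rule $h_t$, not necessarily in $\mathcal H$, from $z_1,\dots,z_{t-1}$.

### 2.2. Zero-mean drift

A drift is a *risk martingale* if
$$\mathbb E\{R_{t+1}(h)\mid p_1,\dots,p_t\}=R_t(h)\qquad\text{for all }t\text{ and all }h\in\mathcal H.$$
This is the martingale version of the order-zero model of Álvarez et al. (2022), with the losses of the rules as features. A drift is a *distribution martingale* if it satisfies the stronger condition $\mathbb E\{p_{t+1}\mid p_1,\dots,p_t\}=p_t$.

For a general drift, we measure the predictable trend by
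$$V_{s,t}=\sum_{u=s}^{t-1}\mathbb E\max_{h\in\mathcal H}\big(\mathbb E\{R_{u+1}(h)\mid p_1,\dots,p_u\}-R_u(h)\big)_+ ,$$
which is zero for risk martingales. A random rule is *known at time $s$* if it is a function of the distributions and pairs up to time $s$ and of independent coins. Given $p_1,\dots,p_u$, the pairs up to time $u$ are independent of $p_{u+1}$. Hence every mixture $g$ of rules in $\mathcal H$ that is known at time $s$ satisfies
$$\mathbb E R_t(g)\le \mathbb E R_s(g)+V_{s,t}\qquad\text{for }t\ge s.\tag{1}$$

Zero-mean changes can be large. Take the threshold rules on $\{1,\dots,2^T\}$ and a constant label, and let $p_t$ be uniform on the interval obtained by $t-1$ random halvings. This drift is a distribution martingale. Its discrepancy $\max_h|R_{t+1}(h)-R_t(h)|$ equals $1/2$ at every step, and the family has Littlestone dimension $T$.

### 2.3. Complexity of a family of rules

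For a distribution $P$ on $\mathcal X\times\mathcal Y$, let $\|h-h'\|_P=\mathbb E_P|\ell(h,z)-\ell(h',z)|$. Let $N(\alpha,P)$ be the smallest size of a subset of $\mathcal H$ that approximates every rule within $\alpha$ in this distance. The *uniform entropy* of $\mathcal H$ is
$$\mathsf H(\alpha)=\max_P\log_2N(\alpha,P).$$
With independent uniform signs $\xi_i$, the Rademacher complexity is
$$\mathfrak R_n=\max_{z_1,\dots,z_n}\mathbb E\max_{h\in\mathcal H}\Big|\frac1n\sum_{i=1}^n\xi_i\ell(h,z_i)\Big|.$$
For independent pairs $z_i\sim p_i$, symmetrization and the maximal inequality for finite sets give
$$\mathbb E\max_{h\in\mathcal H}\Big|\frac1n\sum_{i=1}^n\big(\ell(h,z_i)-R_i(h)\big)\Big|\le2\mathfrak R_n,\qquad \mathfrak R_n\le\alpha+\sqrt{\frac{2(1+\mathsf H(\alpha))}{n}}.\tag{2}$$
In particular, any finite entropy bound guarantees learning in the absence of drift.

## 3. Methodology of learning from error profiles

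This section presents the learning method, explains how it handles rules whose risks change in different ways, and gives its guarantees. At each time $t>n=2K^4$, Algorithm 1 is applied to the latest $n$ pairs. At earlier times any rule is used.

**Algorithm 1: Learning from error profiles**

*Input:* an integer $K$ and the latest $2K^4$ pairs.

1. Divide the first $K^4$ pairs into $K$ consecutive segments of $K^3$ pairs. Let $\widehat R_j(h)$ be the average loss of $h$ on segment $j$, and let $q_j(h)=\lfloor K\widehat R_j(h)\rfloor$.
2. For $j=1,\dots,K$, group the rules that have the same profile $(q_1,\dots,q_j)$. These groups are the *cells* of depth $j$.
3. Form the list $\mathcal L$ containing the first rule of every cell of every depth.
4. Run exponential weights over $\mathcal L$ on the last $K^4$ pairs, with learning rate $\sqrt{8\ln|\mathcal L|/K^4}$.

*Output:* the average $h_t$ of the mixtures used in step 4, and their average observed loss $\widehat r_t$.

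Running exponential weights over representatives of empirical equivalence classes goes back to Lazaric & Munos (2009). The averaging is the conversion of Cesa-Bianchi et al. (2004). Selecting canonical representatives has a stabilizing role, much as rounding does in replicable algorithms (Impagliazzo et al., 2022).

### 3.1. Adaptation to multidimensional changes

The risk of each rule can have its own unknown and time-varying volatility, and the method estimates none of them. By (1), it is enough to find a rule that was both good and known at some earlier time. The difficulty is that a segment reveals only average risks, and a rule selected at its end may depend on changes that occurred within it.

The analysis uses the following alternative for a cell and the next segment. Suppose that the nearly optimal rules of the cell have similar losses on the segment. Then, with high probability, the first rule with a comparable loss was already the first nearly optimal rule at a typical time inside the segment, so (1) applies to it. Otherwise, the cell has two separated subcells that both contain nearly optimal rules. Moving to one of them costs a risk increase proportional to $\alpha$ and consumes one bit of entropy at scale $\alpha$. The first case must therefore occur before the total cost is appreciable, provided that $\alpha\mathsf H(\alpha)$ is small.

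### 3.2. Performance guarantees

The next result bounds both the instantaneous risk and the expected number of mistakes.

**Theorem 1.** Let $0<\varepsilon\le1/4$, and let $K\ge\varepsilon^{-4}$ be an integer such that
$$\mathsf H(\varepsilon^2/K)\le\varepsilon^4K.\tag{3}$$
For every drift and every $t>n=2K^4$, Algorithm 1 satisfies
$$\mathbb ER_t(h_t)\le\mathbb E\,\widehat r_t+V_{t-n,t}\le\mathbb ER^*_{t-n}+15\varepsilon+3V_{t-n,t}.\tag{4}$$
Consequently, for every $T$,
$$\sum_{t=1}^T\mathbb ER_t(h_t)\le\sum_{t=1}^T\mathbb ER_t^*+15\varepsilon T+n(1+3V_{1,T}).\tag{5}$$

*Proof.* See Appendix A. ∎

The bounds of Mohri & Muñoz Medina (2012) and Mazzetto & Upfal (2023) involve the realized changes of the risks. Bounds (4) and (5) involve only their predictable increases, and they contain no sequential complexity. For a risk martingale, the computable number $\widehat r_t$ bounds the current risk in expectation.

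If $\mathsf H(\alpha)\le A\alpha^{-p}$ with $A\ge1$ and $0\le p<1$, then (3) holds for $K\ge(A\varepsilon^{-6})^{1/(1-p)}$. We do not claim that the resulting window length is optimal or that the method is computationally efficient. The proof applies to any loss with values in $[0,1]$.

## 4. Limits of tracking statistical characteristics

This section shows that the order $1/\alpha$ in condition (3) is a limit for all learning methods.

**Theorem 2.** There is a universal constant $C_0$ with the following property. For every $T\ge1$ and $\delta\in(0,1/2)$, there are a finite family $\mathcal H$ of randomized rules for two labels and a risk martingale $p_1,\dots,p_T$ such that:

1. $\mathsf H(\alpha)\le C_0/\alpha$ for all $\alpha>0$;
2. $R_t^*\le\delta$ for all $t\le T$;
3. every learning method has $\mathbb ER_t(h_t)\ge1/2-\delta$ for all $t\le T$, even if it knows the law of the drift and uses rules outside $\mathcal H$.

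*Proof.* See Appendices B and C. ∎

In the construction, a pair tests whether a rule is close to a hidden point, but reveals at most one line through that point. The drift then moves into a random block through the hidden point, where a new copy of the problem begins. A rule fixed in advance is unaffected for all but one choice of block, so its risk is nearly a martingale. One line and one block reveal nothing about the next hidden point. Finally, a tree-like geometry leaves each rule free along only one chain of blocks. Its loss is almost monotone along that chain, which gives entropy of order $1/\alpha$.

Hiding a point in this way is a form of secret sharing (Shamir, 1979). A related nesting of point-line incidences is used by Stemmer & Tsfadia (2026) for private learning.

Theorems 1 and 2 determine the threshold. For a function $f:(0,1)\to[0,\infty)$, define
$$\mathcal E_T(f)=\sup_{\mathcal H:\ \mathsf H\le f}\ \inf_{\text{methods}}\ \sup_{\text{risk martingales}}\ \frac1T\sum_{t=1}^T\mathbb E\{R_t(h_t)-R_t^*\}.$$
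This quantity is nonnegative, as uniformly random labels show.

**Theorem 3.** If $\liminf_{\alpha\to0}\alpha f(\alpha)=0$, then $\mathcal E_T(f)\to0$ as $T\to\infty$. Otherwise, $\inf_T\mathcal E_T(f)>0$.

*Proof.* In the first case, fix $\varepsilon\le1/4$ and choose $\alpha$ with $\alpha(1+f(\alpha))\le\varepsilon^6/2$. Then $K=\lfloor\varepsilon^2/\alpha\rfloor\ge\varepsilon^2/(2\alpha)\ge\varepsilon^{-4}$, and $\mathsf H(\varepsilon^2/K)\le f(\alpha)\le\varepsilon^4K$. By (5), $\limsup_T\mathcal E_T(f)\le15\varepsilon$.

In the second case, there is $\tau\in(0,1)$ such that $f(\alpha)\ge C_0\tau/\alpha$ for all $\alpha\le\tau$. Apply Theorem 2 with $\delta=\tau/8$, and replace each rule $h$ by $\frac12+\tau(h-\frac12)$. The new family has entropy at most $C_0\tau/\alpha$, and entropy zero for $\alpha\ge\tau$. Its risks are martingales, and its best risk is at most $\frac12-\frac\tau2+\delta$. Hence $\mathcal E_T(f)\ge\tau/4$ for every $T$. ∎

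Thus an entropy bound $A\alpha^{-p}$ guarantees learning exactly when $p<1$. Theorem 3 concerns entropy bounds, and particular families above the threshold can still be learnable.

## 5. Zero-mean drift of the whole distribution

This section shows that the threshold is a consequence of constraining only the risks.

**Theorem 4.** For all positive integers $K$ and $b$, there is a method that maps the latest $n=Kb$ pairs to a mixture $h_t$ of rules in $\mathcal H$ and satisfies
$$\mathbb ER_t(h_t)\le\mathbb ER_{t-n}^*+2\mathfrak R_K+(K+1)\mathfrak R_b$$
for every distribution martingale and every $t>n$.

*Proof.* See Appendix D. ∎

Under any finite entropy bound, (2) makes the last two terms arbitrarily small if $K$ is large and $b$ is then large enough. Summing over $t$ as in (5) shows that the analogue of $\mathcal E_T(f)$ for distribution martingales tends to zero for every $f$. This includes the families in Theorem 2. The method is the solution of a minimax problem whose uncertainty set consists of all laws of distribution martingales. The proof again applies to any loss in $[0,1]$.

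## 6. Conclusion

With one pair per step and drift that does not react to the samples, a zero-mean model for the risks guarantees learning exactly for the entropy bounds that are $o(1/\alpha)$ along some sequence of scales. Beyond this threshold, the model can hold exactly while the labels remain unpredictable. A zero-mean model for the whole distribution removes the threshold. The optimal rates in both models, and efficient methods that attain them, are left open.

## References

Álvarez, V., Mazuelas, S., and Lozano, J. A. Minimax classification under concept drift with multidimensional adaptation and performance guarantees. *ICML*, 2022.

Álvarez, V., Mazuelas, S., and Lozano, J. A. Supervised learning with evolving tasks and performance guarantees. *JMLR*, 26, 2025.

Bartlett, P. L. Learning with a slowly changing distribution. *COLT*, 1992.

Blanchard, M. and Kpotufe, S. Distributionally-constrained adversaries in online learning. arXiv:2506.10293, 2025.

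Blanchard, M., Shetty, A., and Rakhlin, A. Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585, 2026.

Brock, T. and Nagler, T. Fast rates for nonstationary weighted risk minimization. arXiv:2602.05742, 2026.

Cesa-Bianchi, N., Conconi, A., and Gentile, C. On the generalization ability of on-line learning algorithms. *IEEE Trans. Inf. Theory*, 50, 2004.

Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Chepoi, V., Estellon, B., and Vaxès, Y. Covering planar graphs with a fixed number of balls. *Discrete Comput. Geom.*, 37, 2007.

Dawid, A. P. and Tewari, A. On learnability under general stochastic processes. arXiv:2005.07605, 2020.

Hall, M. Coset representations in free groups. *Trans. Amer. Math. Soc.*, 67, 1949.

Haussler, D. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *J. Combin. Theory A*, 69, 1995.

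Impagliazzo, R., Lei, R., Pitassi, T., and Sorrell, J. Reproducibility in learning. *STOC*, 2022.

Kuznetsov, V. and Mohri, M. Learning theory and algorithms for forecasting non-stationary time series. *NeurIPS*, 2015.

Lazaric, A. and Munos, R. Hybrid stochastic-adversarial on-line learning. *COLT*, 2009.

Long, P. M. The complexity of learning according to two models of a drifting environment. *Machine Learning*, 37, 1999.

Mazzetto, A. and Upfal, E. An adaptive algorithm for learning with unknown distribution drift. *NeurIPS*, 2023.

Mohri, M. and Muñoz Medina, A. New analysis and algorithm for learning with drifting distributions. *ALT*, 2012.

Otto, M. Highly acyclic groups, hypergraph covers, and the guarded fragment. *J. ACM*, 59, 2012.

Rudelson, M. and Vershynin, R. Combinatorics of random processes and sections of convex bodies. *Ann. of Math.*, 164, 2006.

Shamir, A. How to share a secret. *Commun. ACM*, 22, 1979.

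Stemmer, U. and Tsfadia, E. Refuting the log-star conjecture for private learning. arXiv:2611.39890, 2026.

Wu, C., Grama, A., and Szpankowski, W. Online learning in dynamically changing environments. arXiv:2302.00103, 2023.

## Appendix A. Proof of Theorem 1

Number the times in the window as $1,\dots,n$, and write $V=V_{1,n+1}$. Segment $j$ ends at time $e_j=jK^3$, and we set $e_0=1$. Let
$$\rho=\frac1{\varepsilon^2K},\qquad\rho'=\frac1{\varepsilon K}.$$

**Step 1: a random chain of cells.** For the analysis only, declare each segment *active* independently with probability $\varepsilon^3$. We define cells $\mathcal H=\mathcal C_0\supseteq\mathcal C_1\supseteq\dots\supseteq\mathcal C_K$, where $\mathcal C_j$ has depth $j$ and is known at time $e_j$. Given $\mathcal C_{j-1}$, define for $e_{j-1}\le t\le e_j$
$$m_j(t)=\min_{h\in\mathcal C_{j-1}}R_t(h),\qquad\Delta_{j,t}(h)=R_t(h)-m_j(t),$$
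and let $\mathcal G_j=\{h\in\mathcal C_{j-1}:\Delta_{j,e_j}(h)\le\rho\}$.

Call segment $j$ *wide* if the largest and smallest values of $q_j$ on $\mathcal G_j$ differ by at least two. If it is wide and active, a *split* occurs: a fair coin selects one of these two values, and $\mathcal C_j$ is the corresponding subcell. Otherwise, $\mathcal C_j$ is the subcell containing the first minimizer of $R_{e_j}$ in $\mathcal C_{j-1}$.

The minimum risk increases by at most $\rho$ at a split and does not increase at the other refinements. The expected total increase is therefore at most $K\varepsilon^3\rho=\varepsilon$. Applying (1) to minimizers shows that $\mathbb Em_j(t)-V_{1,t}$ is nonincreasing in $t$. With
$$D_j=\mathbb Em_j(e_{j-1})-\mathbb Em_j(e_j)+V_{e_{j-1},e_j}\ge0,$$
telescoping gives
$$\mathbb Em_j(e_j)\le\mathbb ER_1^*+\varepsilon+V_{1,e_j},\qquad\sum_{j=1}^KD_j\le1+\varepsilon+V.\tag{6}$$
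The same monotonicity and (1) show that, if $g\in\mathcal C_{j-1}$ is known at time $s$ and $e_{j-1}\le s\le t\le e_j$, then
$$\mathbb E\Delta_{j,t}(g)\le\mathbb E\Delta_{j,s}(g)+D_j.\tag{7}$$

**Step 2: few segments are wide.** Condition on all distributions and pairs, and on the set of active segments. Let $J$ be the size of this set; there are no splits if $J=0$. The fair coins select a leaf of a binary tree, and a leaf reached after $i$ splits has probability $2^{-i}$. The expected number of splits is thus the Shannon entropy of the leaf, which is at most the binary logarithm of the number of leaves.

Take an $(\varepsilon^2/K)$-cover of minimum size for the empirical distribution of the active segments. For a given leaf, choose a rule $h$ in its final cell and an element $h'$ of the cover that approximates $h$. Then
$$\sum_{j\text{ active}}|\widehat R_j(h)-\widehat R_j(h')|\le J\varepsilon^2/K.$$
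At a split, the two choices confine $\widehat R_j$ to two intervals at distance at least $1/K$. Say that the path *deviates* if it does not take the interval nearer to $\widehat R_j(h')$, with ties resolved in favor of the lower one. Each deviation contributes at least $1/(2K)$ to the sum, so there are at most $2\varepsilon^2J$ deviations.

The rule $h'$ and the set of deviations determine the leaf. The binary entropy of $x$ is at most $2\sqrt x$, so there are at most $2^{3\varepsilon J}$ such sets. By (3), the conditional expected number of splits is at most $\varepsilon^4K+3\varepsilon J$. Whether a segment is active is independent of whether it is wide, and $\mathbb EJ=\varepsilon^3K$. Hence
$$\frac1K\sum_{j=1}^K\mathbb P(j\text{ is wide})\le4\varepsilon.\tag{8}$$

**Step 3: the list contains a good rule.** Let $g_j$ be the first rule in $\mathcal C_{j-1}$ whose value of $q_j$ is at most $\max_{h\in\mathcal G_j}q_j(h)$. It is the first rule of its own cell of depth $j$, so $g_j\in\mathcal L$. It is known at time $e_j$, and no rule of $\mathcal G_j$ precedes it.

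For a time $s$ in segment $j$, let $u_s$ be the first rule in $\mathcal C_{j-1}$ with $\Delta_{j,s}(u_s)\le\rho'$. Let $u^\circ$ be the first minimizer of $R_{e_{j-1}}$ in $\mathcal C_{j-1}$. By (7) and Markov's inequality,
$$\mathbb P(u^\circ\notin\mathcal G_j)\le D_j/\rho,\qquad\mathbb P(u_s\notin\mathcal G_j)\le(\rho'+D_j)/\rho.\tag{9}$$

Let $U_j$ be the largest absolute difference, over $\mathcal H$, between $\widehat R_j$ and the average risk on segment $j$. By (2) and (3), $\mathbb EU_j\le6\varepsilon^2/K\le1/K$.

Let $F_j$ be the event that $j$ is not wide and $u^\circ\in\mathcal G_j$. On this event, $q_j(g_j)\le q_j(u^\circ)+1$. Summing over the times $s$ in the segment, we get
$$\frac1{K^3}\sum_s\Delta_{j,s}(g_j)\le\frac1{K^3}\sum_s\Delta_{j,s}(u^\circ)+\frac2K+2U_j .$$
Now choose $s$ uniformly in the segment. By (7) and Markov's inequality,
$$\mathbb P\big(F_j,\ \Delta_{j,s}(g_j)>\rho'\big)\le(D_j+4/K)/\rho'.\tag{10}$$

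If $\Delta_{j,s}(g_j)\le\rho'$, then $g_j$ does not precede $u_s$. If $u_s\in\mathcal G_j$, then $u_s$ does not precede $g_j$. When both hold, $g_j=u_s\in\mathcal G_j$. Therefore (9) and (10) give
$$\mathbb P(g_j\notin\mathcal G_j)\le\mathbb P(j\text{ is wide})+5\varepsilon+2\varepsilon KD_j.$$
By (6) and (8), some fixed $j$ has $\mathbb P(g_j\notin\mathcal G_j)\le12\varepsilon+V/2$. For this $j$,
$$\mathbb ER_{e_j}(g_j)\le\mathbb Em_j(e_j)+\rho+12\varepsilon+V/2 .$$
Since $\rho\le\varepsilon$, inequalities (1) and (6) yield
$$\mathbb ER_s(g_j)\le\mathbb ER_1^*+14\varepsilon+\tfrac32V\qquad\text{for }K^4<s\le n.$$

**Step 4: aggregation.** The list has at most $(K+1)^{K+1}$ rules. On every sequence, the average loss of exponential weights exceeds that of any listed rule by at most $\sqrt{\ln|\mathcal L|/(2K^4)}\le\varepsilon$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Thus
$$\mathbb E\,\widehat r_{n+1}\le\mathbb ER_1^*+15\varepsilon+\tfrac32V.$$
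The mixture used at time $s$ depends only on earlier pairs, so its expected observed loss equals its expected risk at time $s$. By (1), $\mathbb ER_{n+1}(h_{n+1})\le\mathbb E\,\widehat r_{n+1}+V$. This proves (4).

To obtain (5), sum (4) over $n<t\le T$ and bound each of the first $n$ risks by one. Each term of $V_{1,T}$ appears in at most $n$ windows. ∎

## Appendix B. A finite tree-like geometry

**Lemma 1.** For all integers $m,N\ge2$ and $k\ge1$, there are a finite metric space $(\mathcal W,d)$ with integer distances, a map $\sigma:\mathcal W\to\mathbb Z_m$, $N$ partitions of $\mathcal W$ into *blocks* of diameter one, and $N$ partitions into *lines*, with the following properties. Here $B_i(w)$ and $\Lambda_a(w)$ denote the block and line containing $w$ in partitions $i$ and $a$.

**(a)** If $w$ is uniform, then $\sigma(w)$ is uniform and independent of $(B_i(w),\Lambda_a(w))$ for each $i,a$. Also, $\mathbb P(d(g,w)<k)\le1/N$ for each $g$.

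**(b)** Fix $g,w$. All but at most one $a$ satisfy $d(g,\Lambda_a(w))\wedge k=d(g,w)\wedge k$. All but at most one $i$ satisfy both $d(g,B_i(w))\wedge k=d(g,w)\wedge k$ and, when $d(g,w)<k$, that $w$ is the only point of $B_i(w)$ nearest to $g$.

**(c)** If $B\ne B'$ are blocks and $d(g,B)\le d(g,B')<k$, then $B'$ has a unique point nearest to $g$. This is also its unique point nearest to $B$.

**(d)** Consider the pairs $(X,\theta)$, where $X$ is a block or a line and $\theta<k$. The sets $\{(X,\theta):c+d(g,X)\le\theta\}$, indexed by $g\in\mathcal W$ and integers $c\ge0$, have VC dimension at most a universal constant $c_1$.

*Proof.* We first work in an infinite group and then pass to a finite quotient. The quotient is obtained by completing partial permutations, in the manner of Hall (1949) and Otto (2012).

**The infinite model.** For $1\le i\le N$, let $G_i\cong\mathbb Z_m^N$ have basis $s_{i,1},\dots,s_{i,N}$. Let $\Gamma=G_1*\dots*G_N$ be their free product, and let $\Gamma_a=\langle s_{1,a},\dots,s_{N,a}\rangle$. Every element has a unique reduced expression as a product of *syllables*, which are nontrivial elements of the factors, with consecutive syllables in different factors. Let $|w|$ be the number of syllables and $d(g,w)=|g^{-1}w|$. The blocks are the cosets $wG_i$, and the lines are the cosets $w\Gamma_a$.

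If the first syllable of $g$ is not in $G_i$, the identity is the only point of $G_i$ nearest to $g$. If it is not in $\Gamma_a$, then $d(g,\Gamma_a)=|g|$. Since $\Gamma_a\cap\Gamma_b=\{1\}$ for $a\ne b$, this proves (b) in $\Gamma$. It also shows that distinct lines share at most one element.

Join every element to the blocks containing it. The resulting graph is a tree $\mathcal T$, with distance $d_{\mathcal T}$, and $d_{\mathcal T}(g,B)=2d(g,B)+1$. In the situation of (c), the path from $g$ to $B$ avoids the vertex $B'$. Thus $g$ and $B$ lie behind the same neighbor of $B'$, which proves (c) in $\Gamma$.

For (d), first consider the sets $\{(v,\theta):c+d_{\mathcal T}(g,v)\le\theta\}$, where $v$ is a vertex. They have VC dimension at most three, by the usual argument for balls (see Chepoi et al., 2007). Indeed, any four vertices can be divided into two pairs whose connecting paths meet. Suppose that $(c,g)$ selects exactly the first pair and $(c',g')$ exactly the second. The function $c+d_{\mathcal T}(g,\cdot)-c'-d_{\mathcal T}(g',\cdot)$ is monotone along every path. It is then negative on the first path and positive on the second, a contradiction. This settles blocks.

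For a line $X$, let $\mathcal T_X$ be the subtree formed by its elements and the blocks that meet it. Then $d(g,X)=\lceil d_{\mathcal T}(g,\mathcal T_X)/2\rceil$. For distinct lines $X,Y$, the projection of $\mathcal T_X$ onto $\mathcal T_Y$ is either a single vertex or the star centered at their common element. Let $v(X,Y)$ be that vertex or center.

If $g$ is at least as near to $\mathcal T_X$ as to $\mathcal T_Y$, its projection onto $\mathcal T_Y$ lies in the projection of $\mathcal T_X$. In both cases this gives
$$d(g,Y)=\lceil d_{\mathcal T}(g,v(X,Y))/2\rceil .$$
Given $D$ distinct lines with thresholds, specify the one whose subtree is nearest to $g$ and whether it is selected. The remaining conditions are conditions on fixed vertices. By Sauer's lemma there are at most $2D(D+1)^3$ patterns. A shattered set cannot contain the same line twice, so (d) holds in $\Gamma$.

**The finite quotient.** Let $S_r=\{w:|w|\le r\}$. Let $G_i$ act on $S_r$ by right multiplication on each coset $wG_i\subseteq S_r$, and fix the other points. These actions define a right action of $\Gamma$. It satisfies $1\cdot w=w$ for $w\in S_r$, and $\Gamma_a$ preserves $\Gamma_a\cap S_r$.

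Let $M_a$ be the intersection of the kernels of all actions of $\Gamma_a$ on at most $|S_{14k}|$ points. The group $A_a=\Gamma_a/M_a$ is finite, and $\Gamma_a\cap S_{14k}$ injects into it. Form $\Omega_a$ by gluing $A_a$ and $S_{2k}$ along $\Gamma_a\cap S_{2k}$. Define the action of $G_i$ on $\Omega_a$ as follows:

- on each coset $wG_i\subseteq S_{2k}$, it acts by right multiplication;
- on the remaining points of $A_a$, $s_{i,a}$ acts by right multiplication and the other basis elements act trivially;
- all other points are fixed.

This is well defined, because a coset of $G_i$ meets $\Gamma_a$ either in a coset of $\langle s_{i,a}\rangle$ or not at all. The group $\Gamma_a$ acts on $A_a$ by right multiplication and preserves $\Omega_a\setminus A_a\subseteq S_{2k}$. For $b\ne a$, the group $\Gamma_b$ preserves $S_{2k}$ and fixes its complement.

Let $\Gamma$ also act on $\mathbb Z_m$, with every $s_{i,a}$ adding one. Define $\mathcal W$ as the image of $\Gamma$ in its joint action on $S_{14k},\Omega_1,\dots,\Omega_N,\mathbb Z_m$. Give it the quotient metric, blocks, and lines, and let $\sigma$ be its homomorphism onto $\mathbb Z_m$. All orbits of $\Gamma_a$ other than $A_a$ have at most $|S_{14k}|$ points, so the image of $\Gamma_a$ in $\mathcal W$ is $A_a$.

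The action on $S_{14k}$ shows that this ball injects into $\mathcal W$. It also shows that an element of the ball maps into $A_a$ only if it lies in $\Gamma_a$. Consequently:

**(L)** Within any ball of radius $7k$ in $\mathcal W$, distances, blocks, and lines are the same as in $\Gamma$.

We also need one global property.

**(G)** If $g$ and $g'$ are both at distance less than $k$ from each of two distinct lines, then $d(g,g')\le6k$.

To prove (G), let the lines be a coset $X$ of $A_a$ and a coset $Y$ of $A_b$. Choose $x\in X$ and $y\in Y$ nearest to $g$, and choose $x',y'$ likewise for $g'$. Write $y=xu$ and $y'=x'u'$ with $u,u'\in S_{2k}$. Write $x=x'\mu$ and $y'=y\nu$ with $\mu\in A_a$ and $\nu\in A_b$. Then $\mu u\nu=u'$ in $\mathcal W$.

Apply this element to the point $\mu^{-1}\in A_a\subseteq\Omega_a$. The factor $\mu u$ sends it to $u\in S_{2k}$. If $b\ne a$, then $\nu$ keeps it in $S_{2k}$. If $b=a$, then $u\notin\Gamma_a$ because $X\ne Y$, and the same conclusion holds. Hence the word $u'$ takes $\mu^{-1}$ into $S_{2k}$. Until the first visit to $S_{2k}$, each syllable acts as multiplication in $A_a$ by a power of some $s_{i,a}$. So $\mu$ has length at most $2k+2k$, and (G) follows.

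**Verification in $\mathcal W$.** The block $B_i(w)$ and the line $\Lambda_a(w)$ depend only on the coset $w\langle s_{i,a}\rangle$, on which $\sigma$ is a bijection. Every word has at least $(N-1)(m^N-1)\ge N$ extensions by one syllable, so $|S_{k-1}|\le|S_k|/N\le|\mathcal W|/N$. This proves (a).

Property (c) and the statement about blocks in (b) follow from (L). If two lines through $w$ were exceptional in (b), then (G) would give $d(g,w)\le6k$, and (L) would contradict (b) in $\Gamma$.

For (d), take a shattered set of lines and keep only the witnesses $(c,g)$ that select its first two members. They shatter the remaining members. By (G), their points $g$ lie within distance $6k$ of a witness that selects the whole set. By (L), the remaining members lift to a shattered set in $\Gamma$. The same argument works for blocks, since witnesses that select a fixed block are within distance $2k$ of each other. ∎

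## Appendix C. Proof of Theorem 2

A set $S$ is *$\gamma$-shattered* by a family of real functions if there are thresholds $(\theta_x)_{x\in S}$ such that, for every subset of $S$, some function is at most $\theta_x-\gamma$ on the subset and at least $\theta_x+\gamma$ on its complement. Let $\mathrm{fat}(\gamma)$ be the largest size of such a set. We use two published bounds for $[0,1]$-valued families, each valid for every distribution $P$.

- If $\mathrm{fat}(\gamma)\le A/\gamma$ for all $\gamma>0$, the logarithm of the $L_2(P)$ covering number at scale $\alpha$ is at most $CA/\alpha$ (Rudelson & Vershynin, 2006, Section 5). The same then holds in $L_1(P)$.
- If the pseudo-dimension is $D$, the $L_1(P)$ covering number at scale $\alpha\le1$ is at most $e(D+1)(2e/\alpha)^D$ (Haussler, 1995).

**Step 1: instances and rules.** Let $k=T$ and $\beta=\delta/T$, and let $N$ be large in terms of $T$ and $\delta$. Start with a two-point set $\mathcal W_{T+1}$. For $t=T,\dots,1$, obtain $\mathcal W_t$ from Lemma 1 with $m=|\mathcal W_{t+1}|$, and regard its map as $\sigma_t:\mathcal W_t\to\mathcal W_{t+1}$.

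A *basic instance* is a sequence $x=(B_1,\dots,B_{t-1},\Lambda_t)$ with $t\le T$, where $B_s$ now denotes a block of $\mathcal W_s$ and $\Lambda_t$ a line of $\mathcal W_t$. There is one rule $h$ for each point $g_1\in\mathcal W_1$. Given $x$, let $g_{s+1}$ be the image under $\sigma_s$ of the point of $B_s$ nearest to $g_s$, with ties broken in a fixed way. Define
$$L_h(x)=k\wedge\Big(\sum_{s<t}d(g_s,B_s)+d(g_t,\Lambda_t)\Big),\qquad h(1|x)=1-L_h(x)/k.$$

**Step 2: a drift with unpredictable labels.** Draw $w_1$ uniformly from $\mathcal W_1$, and let $w_{t+1}=\sigma_t(w_t)$. Draw $i_1,i_2,\dots$ independently and uniformly from $\{1,\dots,N\}$. Let $B_t$ be the block containing $w_t$ in partition $i_t$.

The distribution $p_t^0$ generates a pair as follows. Draw $y\in\{1,2\}$ and $a\in\{1,\dots,N\}$ uniformly. Let $w=w_t$ if $y=1$, and let $w$ be a fresh uniform point of $\mathcal W_t$ if $y=2$. The instance is $(B_1,\dots,B_{t-1},\Lambda_t)$, where $\Lambda_t$ is the line containing $w$ in partition $a$.

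By Lemma 1(a) and induction, $w_t$ is uniform and independent of $(z_1,\dots,z_{t-1},B_1,\dots,B_{t-1})$. Given the past pairs, the instance therefore has the same law under both labels. Every method has expected risk exactly $1/2$ under this drift.

**Step 3: the risks are nearly martingales.** Let $c_t=(w_1,i_1,\dots,i_{t-1})$, which determines $p_t^0$, and let $R_t^0$ be the risk under $p_t^0$. For a fixed rule $h$, define
$$\psi_t=1\wedge\frac1k\Big(\sum_{s<t}d(g_s,B_s)+d(g_t,w_t)\Big).$$
Given $y=1$, Lemma 1(b) shows that the loss equals $\psi_t$ for all but one $a$. Given $y=2$, parts (a) and (b) show that the loss is nonzero with probability at most $2/N$. Thus $|R_t^0(h)-\psi_t/2|\le3/(2N)$.

By Lemma 1(b), $\psi_{t+1}=\psi_t$ for all but one value of $i_t$. Indeed, for those values either both equal one, or $d(g_t,B_t)=d(g_t,w_t)$ and $g_{t+1}=w_{t+1}$. Let $\bar p_t=\mathbb E\{p_T^0\mid c_t\}$, and let $\bar R_t$ be the risk under $\bar p_t$. Then $\bar R_t(h)$ is a martingale, and
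$$|\bar R_t(h)-R_t^0(h)|\le3/N+T/(2N)\le4T/N.\tag{11}$$
The rule with $g_1=w_1$ has zero loss whenever $y=1$. Its risks $R_t^0$ and $\bar R_t$ are at most $1/N$.

**Step 4: on basic instances, $\mathrm{fat}(\gamma)\le C/\gamma$.** Suppose that a set $S$ of $D$ basic instances is $\gamma$-shattered by the functions $L_h/k$. Write the thresholds as $\theta_x/k$, so that $\theta_x<k$. We count the patterns $\{x:L_h(x)\le\theta_x\}$ of the $2^D$ witnessing rules.

Associate with each rule a chain $B_1^*,\dots,B_{r-1}^*$ as follows. Among the blocks that follow $(B_1^*,\dots,B_{s-1}^*)$ in some instance of $S$, let $B_s^*$ be one nearest to $g_s$. Stop with $r=s$ if there is no such block. The chain is the block sequence of an instance of $S$, so there are at most $D$ chains.

Fix the chain. Let $S^{(s)}$ consist of the instances that first leave it at position $s$, and let $X_x$ be the entry of $x\in S^{(s)}$ at that position. With $a_s=k\wedge\sum_{u<s}d(g_u,B_u^*)$, we have
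$$L_h(x)=k\wedge\big(a_s+d(g_s,X_x)+b_x\big)\qquad\text{for }x\in S^{(s)},\tag{12}$$
where $b_x\ge0$ depends only on $x$ and the chain. If $X_x$ is a line, take $b_x=0$. If it is a block with $d(g_s,X_x)<k$, Lemma 1(c) shows that its point nearest to $g_s$ is its point nearest to $B_s^*$. That point determines all remaining terms of $L_h(x)$. If $d(g_s,X_x)\ge k$, both sides of (12) equal $k$.

By (12), Lemma 1(d), and Sauer's lemma, there are at most $(|S^{(s)}|+1)^{c_1}$ patterns on $S^{(s)}$.

Let $\lambda=\gamma k/4$ and $M=\lceil4/\gamma\rceil+1$, and suppose first that $\lambda\ge1$. Call $s$ *large* if $s=r$, or if $a_s<k$ and $d(g_s,B_s^*)\ge\lambda$. At most $M$ positions are large. For the at most $D$ positions with $S^{(s)}\ne\emptyset$, record which are large, and record the nondecreasing sequence $\lfloor a_s/\lambda\rfloor$. There are at most $\binom{D+M}{M}^2$ records.

Since blocks have diameter one,
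$$|d(g_s,X_x)-d(B_s^*,X_x)|\le d(g_s,B_s^*)+1 .$$
At a position that is not large, the record therefore determines $L_h(x)$ within $3\lambda$. Witnesses on opposite sides of $\theta_x$ differ by at least $8\lambda$, so the record determines the pattern there. By the inequality of arithmetic and geometric means, the large positions contribute at most $(1+D/M)^{c_1M}$ patterns. Hence
$$2^D\le D\,\big(e(1+D/M)\big)^{(c_1+2)M},$$
which implies $D\le CM\le C/\gamma$. If $\lambda<1$, there are at most $T=k<M$ positions, and we declare all of them large.

Let $\mathsf H_0$ be the uniform entropy on basic instances. The rules take values in multiples of $1/k$, so their pseudo-dimension is $\mathrm{fat}(1/(2k))\le CT$. The two cited bounds give
$$\mathsf H_0(\alpha)\le\frac C\alpha\qquad\text{and}\qquad\mathsf H_0(\alpha)\le CT\ln\frac C\alpha\qquad(0<\alpha\le1),\tag{13}$$
with constants independent of $N$.

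**Step 5: exact martingales.** Add each possible value of $c_t$ as a new instance, and set
$$h(1|c_t)=\frac12-\frac{1-\beta}{\beta}\big(\bar R_t(h)-R_t^0(h)\big).$$
By (11), these values lie in an interval of length $\eta=8T/(N\beta)$ centered at $1/2$. They are valid probabilities for large $N$.

Let $p_t$ produce the pair $(c_t,1)$ with probability $\beta$, and a sample from $p_t^0$ otherwise. Then
$$R_t(h)=(1-\beta)\bar R_t(h)+\beta/2 .$$
The sequence $p_1,\dots,p_t$ carries the same information as $c_t$, so this drift is a risk martingale. Also, $R_t^*\le1/N+\beta/2\le\delta$. With probability at least $1-\delta$, no new instance appears up to time $T$. On that event the pairs have the law in Step 2, which proves claim 3.

It remains to bound the entropy. For any two rules,
$$|h(1|c_t)-h'(1|c_t)|\le\eta\wedge\frac{\|h-h'\|_{p_t^0}+\|h-h'\|_{\bar p_t}}{\beta}.$$
The first bound gives $\mathsf H(\alpha)\le\mathsf H_0(\alpha/2)\le C/\alpha$ for $\alpha\ge2\eta$.

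By the second bound, each $P$ admits a distribution $P'$ on basic instances such that $\|h-h'\|_P\le(2/\beta)\|h-h'\|_{P'}$ for all rules. Thus (13) gives $\mathsf H(\alpha)\le CT\ln(C/(\alpha\beta))$. Since $\eta\to0$ as $N\to\infty$, this is at most $1/\alpha$ for all $\alpha<2\eta$ once $N$ is large. This proves claim 1. ∎

## Appendix D. Proof of Theorem 4

Number the times in the window as $1,\dots,n$. The maps from $n$ pairs to mixtures over $\mathcal H$ form a compact convex set of finite dimension. The laws of distribution martingales form a convex set, and $\mathbb E\{R_{n+1}(h_{n+1})-R_1^*\}$ is affine in both the map and the law. By the minimax theorem, it is enough to fix a law $\mathbb Q$ of the run
$$\omega=(p_1,\dots,p_{n+1},z_1,\dots,z_n)$$
and to bound the smallest expected risk $r$ of such a map under $\mathbb Q$.

Divide the window into $K$ consecutive segments of length $b$. Independently, choose a uniform time $t_j$ in segment $j$ and a uniform sign $\xi_j$. Draw $\omega_0\sim\mathbb Q$, and let $h$ be the first minimizer of $R_1$ in $\omega_0$. For $j=1,\dots,K$, obtain $\omega_j$ from $\omega_{j-1}$ as follows.

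1. Keep the pairs of $\omega_{j-1}$, and redraw the distributions from their posterior law given those pairs. Denote the new distributions and risks by $p_t^j$ and $R_t^j$.
2. Draw $\zeta_j$ from $p_{n+1}^j$ if $\xi_j=1$, and from $p_{t_j}^j$ if $\xi_j=-1$.
3. Keep these distributions up to time $t_j$ and the pairs before $t_j$. Put $\zeta_j$ at time $t_j$. Draw all later distributions and pairs afresh from their conditional law.

Condition on all the times $t_j$ and signs $\xi_j$. The first operation preserves $\mathbb Q$. By the martingale property, $\zeta_j$ has law $p_{t_j}^j$ given everything kept in the third operation, for either sign. Thus every $\omega_j$ has conditional law $\mathbb Q$.

The pairs $\zeta_1,\dots,\zeta_K$ are the entries of $\omega_K$ at times $t_1,\dots,t_K$. They are therefore jointly independent of the signs, and
$$\frac1K\sum_{j=1}^K\mathbb E\{\xi_j\ell(h,\zeta_j)\}\le\mathfrak R_K.\tag{14}$$

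Let $a_j=\mathbb ER_{t_j}^j(h)$ and $a_0=\mathbb ER_1^*$. Given the pairs of $\omega_{j-1}$, the rule $h$ is independent of the redrawn distributions. It is thus the output of a randomized learning method for them, so $\mathbb ER_{n+1}^j(h)\ge r$. Since $\xi_j$ is independent of $h$, $t_j$, and these distributions,
$$\mathbb E\{\xi_j\ell(h,\zeta_j)\}\ge(r-a_j)/2.\tag{15}$$

The pairs in segment $j$ of $\omega_{j-1}$ were drawn afresh after time $t_{j-1}$ when $j>1$, and $h$ is a function of $p_1$ when $j=1$. In both cases, the martingale property shows that $h$ has expected loss $a_{j-1}$ on them. The time $t_j$ is uniform and independent of $h$ and the redrawn distributions, so $a_j$ is the expected average of $R_t^j(h)$ over that segment. The run after the first operation has law $\mathbb Q$, and (2) applied to it gives $a_j\le a_{j-1}+2\mathfrak R_b$.

Combining this with (14) and (15), we obtain
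$$r\le\frac1K\sum_{j=1}^Ka_j+2\mathfrak R_K\le\mathbb ER_1^*+(K+1)\mathfrak R_b+2\mathfrak R_K.\qquad∎$$
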